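# THE WORST-CASE ERROR EXPONENT AND THE CRITICAL NUMBER OF NEIGHBORS FOR kNN MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H_n$ be the conditional mean absolute error, given $n$ iid. observations, of the Euclidean kNN estimate of the conditional median of $Y$ given $X\in R^d$, where $k\to\infty$ and $k/n\to0$. Assume that this median is a.e. unique, that conditional quantiles of orders $\frac12\pm\delta$ are integrable, and that $E|Y|^\alpha<\infty$ for some $0\le\alpha<1$ (no restriction if $\alpha=0$). We find explicit constants $I=I(\delta)$ and $\kappa=\kappa(d,\alpha)$ such that $P(H_n\ge\varepsilon)\le n^\kappa e^{-Ik+o(k)}$ whenever $X$ has no atoms. One distribution attains this bound, truncated at 1, up to a factor $e^{o(k)}$ for all such sequences $k$. With atoms allowed, the rate $O(e^{-ck})$ holds throughout the class if and only if $\liminf k/\log n>\kappa/I$. This removes the density and continuity conditions from a theorem of Chen and Zhao, and makes both its exponent and its condition on $k$ sharp.

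## § 1. Introduction and Main Result

Consider a sample $Z_n=\{(X_i,Y_i),\ i=1,\dots,n\}$ of independent copies of a pair $(X,Y)\in R^d\times R^1$. Write $Q$ for the law of $X$, $F(\cdot|x)$ for the conditional law of $Y$ given $X=x$, and $\xi(x)$ for its median. Let $N(x)$ be the set of indices of the $k$ points $X_i$ nearest to $x$. Distance is Euclidean throughout, and ties go to the smaller index. The kNN median estimate $\xi_{nk}(x)$, due to Zheng [1], is a sample median of $\{Y_i: i\in N(x)\}$. For even $k$, any measurable choice between the two middle values is allowed. We take $k=k_n$ with

$$k_n\to\infty,\qquad k_n/n\to0, \tag{1}$$

and study

$$H_n=E\{|\xi_{nk}(X)-\xi(X)|\mid Z_n\}=\int|\xi_{nk}-\xi|\,dQ .$$

Chen and Zhao [2] proved that, if $k_n/\log n\to\infty$, then for every $\varepsilon>0$

$$P(H_n\ge\varepsilon)=O(e^{-ck_n})\quad\text{for some } c>0. \tag{2}$$

They imposed four conditions. The median is unique at every $x$. The map $x\mapsto F(\cdot|x)$ is weakly continuous. The supremum, over $\|x'\|\le2\|x\|$, of the absolute quantiles of orders $\frac12\pm\delta$ of $F(\cdot|x')$ is $Q$-integrable in $x$. Finally, $Q$ has a density $f$ for which the sets $\{f>a\}$, $a$ small, are open up to null sets. Their constant $c$ is unspecified and depends on $\varepsilon$. They also showed by example that the order $k_n$ in the exponent cannot be raised.

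For kNN averages, exponential bounds go back to Beck [3] and Zhao [4]. Devroye, Györfi, Krzyżak and Lugosi [5] obtained the rate $O(e^{-cn})$ for bounded $Y$ and any $Q$, with randomized tie-breaking. They also proved strong $L_1$ consistency for integrable $Y$ when $k_n/\log n\to\infty$. Conditional quantiles are covered by the universal consistency theorems of Stone [6] and of Dombry, Modeste and Pic [7], whose integrated forms need a moment of order at least one and give no rate. Jiang [8] and Portier [9] gave uniform bounds when $k$ is at least a large multiple of $d\log n$; these require regularity of the model and a density bounded below. Ben-Hamou and Guyader [10] obtained exponential deviation bounds for a median-of-means estimate under a variance condition. For responses that may have no mean, which is the natural setting for a median, we know of no earlier result giving the best constant in (2) or the number of neighbors that (2) requires.

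For $0<\delta<\frac12$ and $0\le\alpha<1$, put

$$I=-\tfrac12\log(1-4\delta^2),\qquad m=\lceil d/2\rceil,\qquad \kappa=(1-\alpha)\max\Big\{1,\ \frac{m}{1+m\alpha}\Big\}.$$

**Theorem 1.** *Consider the following conditions.*

1°. *$F(\cdot|x)$ has a unique median for $Q$-almost every $x$.*

2°. *There is a Borel function $g\ge0$ with $Eg(X)<\infty$ such that, for $Q$-almost every $x$, both $P(Y>g(x)|x)$ and $P(Y<-g(x)|x)$ are at most $\frac12-\delta$.*

3°. *$E|Y|^\alpha<\infty$. (This is void when $\alpha=0$.)*

(a) *If 1°–3° and (1) hold and $Q$ has no atoms, then for every $\varepsilon>0$*

$$P(H_n\ge\varepsilon)\le n^{\kappa}\exp\{-Ik_n+o(k_n)\}. \tag{3}$$

(b) *If 1°–3° and (1) hold and $Q$ is arbitrary, then (2) holds for every $\varepsilon>0$ provided that*

$$\liminf_{n\to\infty}k_n/\log n>\kappa/I. \tag{4}$$

(c) *For each $d,\delta,\alpha$ there is a distribution satisfying 1°–3°, and also the four conditions of [2] with the same $\delta$, such that for every sequence (1) and every $\varepsilon>0$*

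$$P(H_n\ge\varepsilon)=\exp\{-(Ik_n-\kappa\log n)_++o(k_n)\}. \tag{5}$$

*For this distribution $H_n\to\infty$ in probability whenever (1) holds and $\limsup k_n/\log n<\kappa/I$.*

Condition 2° says that conditional quantiles of orders $\frac12\pm\delta$ are integrable. It is the third condition of [2] with the supremum removed. Taking $\alpha=0$ and $k_n/\log n\to\infty$, we see that under the hypotheses of [2] every $c<I$ works in (2), whatever $\varepsilon$ and $d$ may be, and that no $c>I$ works in general.

By (b) and (c), condition (4) is necessary and sufficient for (2) to hold on the whole class 1°–3°. Without a moment assumption the critical number of neighbors is $\lceil d/2\rceil I^{-1}\log n$. It decreases as $\alpha$ grows, and it equals the dimension-free value $(1-\alpha)I^{-1}\log n$ once $\alpha\ge1-1/m$.

From [2] we take two ideas: counting quantile exceedances simultaneously in all neighborhoods, and placing huge responses on sets of probability about $k/n$ to obtain lower bounds. The cone argument is that of Stone [6], in the form of Devroye and Györfi [11] (see also [12]). The exponent $m$ comes from the bound of Clarkson and Shor [13], and from point sets on the moment curve as in Seidel [14]. Fact 5 below uses the standard device of shifted dyadic grids (see Chan [15]) and is in the spirit of the separator theorem of [16].

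Theorem 1 is proved in § 2. Integrable responses and some complements are treated in § 3.

## § 2. Proof of Theorem 1

We write $k=k_n$ and take $n$ large. The letter $C$ denotes constants depending only on $d$, and $B(x,\rho)$ is a closed ball.

Attach to the observations independent uniform marks $U_i\in(0,1)$, and break ties in favor of the smaller mark. Relabeling the sample in the order of the marks shows that the law of $H_n$ is unchanged. We call $\mathcal X=\{(X_i,U_i)\}$ the *design*. Given $\mathcal X$, the $Y_i$ are independent with laws $F(\cdot|X_i)$.

### (I) Some preliminary facts.

**1.** Let $\Lambda(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$, so that $I=\Lambda(\frac12,\frac12-\delta)$. If $\beta$ is a sum of at most $k$ independent indicators, each of mean at most $p<a<1$, then (see [17])

$$P(\beta\ge ak)\le e^{-k\Lambda(a,p)}\le e^{-2k(a-p)^2}. \tag{6}$$

For $\beta\sim\mathrm{Bin}(k,p)$ the first bound is exact up to a factor $e^{o(k)}$, by Stirling's formula. A binomial $\beta$ with mean $\mu$ satisfies

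$$P(\beta\ge a)\le(e\mu/a)^a\quad(a>0),\qquad P(\beta\le a)\le e^{-\mu}(e\mu/a)^a\quad(0<a<\mu). \tag{7}$$

Let $Q_n$ be the empirical measure of the $X_i$. Open balls $B$ form a class of VC dimension $d+1$, so Vapnik's inequality [18] gives

$$P\Big\{\sup_B\frac{Q(B)-Q_n(B)}{\sqrt{Q(B)}}>v\Big\}\le4(2n+1)^{d+1}e^{-nv^2/4}.$$

Taking $v=k/(2\sqrt n)$, we get

$$P\{\text{some open ball with } Q(B)>k^2/n \text{ holds fewer than } k \text{ of the } X_i\}\le4(2n+1)^{d+1}e^{-k^2/16}. \tag{8}$$

**2.** Let $z\in R^d$, $a\ge0$, $s>0$, and let $W$ be a Borel set. Suppose that each $x\in W$ is the center of an open ball of $Q$-measure at most $s$, whose radius $R_x>0$ satisfies $R_x\ge a/(12\sqrt d)$ and $R_x\ge\|x-z\|-a$. Then $Q(W)\le Cs$.

*Proof.* Take $z=0$. Split $W\cap B(0,2a)$ into at most $C$ pieces of diameter at most $a/(24\sqrt d)$. Each piece lies in the ball of any one of its points, and so has measure at most $s$.

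Split the rest of $W$ by at most $C$ cones, in each of which any two unit vectors are within distance $\frac12$. If $x,x'$ lie in the same piece and $\|x'\|\le\|x\|$, then

$$\|x-x'\|\le\|x\|-\tfrac12\|x'\|<\|x\|-a\le R_x .$$

Hence the points of the piece with norm at most $\|x\|$ have total measure at most $s$. Letting $\|x\|$ approach or attain its supremum, we obtain the same bound for the whole piece. ∎

**3.** Let $h(x,y)\ge0$ be Borel, $0<\gamma<1$, and $\ell=\lceil\gamma k\rceil\ge6$. Denote by $M_h(x)$ the $\ell$-th largest of the values $h(X_i,Y_i)$, $i\in N(x)$. Then

$$\Big\{E\Big(\int M_h\,dQ\Big)^{\ell/6}\Big\}^{6/\ell}\le C\gamma^{-1}Eh(X,Y). \tag{9}$$

Consequently, if $Eh(X,Y)<\infty$ and $\varepsilon,c>0$, then for every sufficiently large $T$, not depending on $n$,

$$P\Big\{\int(M_h-T)_+\,dQ\ge\varepsilon\Big\}\le e^{-ck}. \tag{10}$$

*Proof.* Put

$$S_i(x)=Q\{w:\|w-x\|<\|X_i-x\|\}+U_i\,Q\{w:\|w-x\|=\|X_i-x\|\}.$$

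For fixed $x$ these variables are iid. uniform on $(0,1)$, and they are nondecreasing along the order of the neighbors of $x$. Let $\Psi(x,s)=E[h(X_1,Y_1)1\{S_1(x)\le s\}]$.

Condition on $(X_1,Y_1)=(z,y)$. By Fact 2 with $a=0$, the points $x\ne z$ with $S_1(x)\le s$ have $Q$-measure at most $Cs$. The point $x=z$ contributes $Q\{z\}P(U_1Q\{z\}\le s)\le s$ on average. Therefore $\int\Psi(x,s)Q(dx)\le Cs\,Eh$.

With $r=k/n$, define

$$\Phi(x)=\frac2r\int_1^\infty\Psi(x,vr)\,v^{-3}\,dv .$$

Then $\int\Phi\,dQ\le C\,Eh$. Since $\Psi(x,\cdot)$ is nondecreasing, we also have $\Psi(x,ur)\le u^2r\,\Phi(x)$ for $u\ge1$.

Fix $x$, a number $\phi>e\Phi(x)/\gamma$, and $u\ge2$. If $M_h(x)>u^3\phi$, one of two events occurs.

The first is that fewer than $k$ of the $S_i(x)$ are at most $ur$. This is impossible if $ur\ge1$. Otherwise, by (7), it has probability at most $(ue^{1-u})^k\le(2/u)^k$.

The second is that at least $\ell$ indices satisfy both $S_i(x)\le ur$ and $h(X_i,Y_i)>u^3\phi$. The number of such indices is binomial with mean at most $k\Phi(x)/(u\phi)$. By (7), this event has probability at most $u^{-\ell}$.

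Thus $P(M_h(x)>u^3\phi)\le2(2/u)^\ell$. It follows that $(M_h(x)/8\phi)^{\ell/6}$ exceeds $w\ge1$ with probability at most $2w^{-2}$, and so has mean at most 3. The $L_{\ell/6}$ norm of $M_h(x)$ is therefore at most $24e\Phi(x)/\gamma$, and Minkowski's integral inequality gives (9).

For (10), apply (9) and Markov's inequality to $(h-T)_+$, whose mean tends to 0 as $T\to\infty$. ∎

**4.** For $J\subset\{1,\dots,n\}$, the number of distinct sets $N(x)\cap J$, $x\in R^d$, is at most $C(1+|J|)^mk^{d+1}$.

*Proof.* The theorem of Clarkson and Shor [13] states that $s$ points in general position in $R^D$ have $O(s^{\lfloor D/2\rfloor}k^{\lceil D/2\rceil})$ subsets of size at most $k$ that can be cut off by a hyperplane. The constant depends only on $D$.

Choose one $x$ for each of the sets to be counted. For small $\zeta>0$, and for each of these finitely many $x$, the numbers $\|X_i-x\|^2+\zeta U_i$ increase strictly along the order of the neighbors. They are the values of an affine function at the points $(X_i,\|X_i\|^2+\zeta U_i)\in R^{d+1}$. So each set is strictly cut off by a hyperplane, and it remains so after a small perturbation into general position. Now take $D=d+1$. ∎

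**5.** Suppose that every open ball holding fewer than $k$ of the $X_i$ has $Q$-measure at most $s$. Let $J\subset\{1,\dots,n\}$ and $u\ge2$. Then there is a closed set $W$, determined by the design, $J$ and $u$, such that

$$Q(W)\le Cs|J|/u,\qquad \#\{N(x)\cap J:x\notin W\}\le C(1+|J|/u)\,u^mk^{m+d+1}. \tag{11}$$

*Proof.* For each $\omega\in\{0,\frac13\}^d$, consider the grid of cubes

$$2^{-j}\big([0,1)^d+z+(-1)^j\omega\big),\qquad j\in\mathbb Z,\ z\in\mathbb Z^d .$$

Each cube is the union of $2^d$ cubes of the next level in the same grid. Every closed ball of radius $R>0$ lies in a cube of side at most $12R$ from one of the grids. Indeed, choose $j$ with $6R<2^{-j}\le12R$. In each coordinate, the division points of the two one-dimensional grids at level $j$ are at least $2^{-j}/3>2R$ apart. So the projection of the ball avoids the division points of one of them.

Call the distinct values among the $X_i$, $i\in J$, *locations*. For each grid, partition the locations as follows. As long as some cube contains at least $u$ unassigned locations, select a smallest such cube and let its unassigned locations form a part. By minimality, this part has fewer than $2^du$ locations. At most $|J|/u$ cubes are selected. The locations left at the end form one more part. They also number fewer than $2^du$, since a bounded set is covered by $2^d$ large cubes of the grid.

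Let $R(x)$ be the distance from $x$ to its $k$-th neighbor. For a selected cube with center $z$ and diameter $a$, consider the closed set

$$\{x: R(x)\ge a/(12\sqrt d),\ \|x-z\|\le R(x)+a\}.$$

By Fact 2 it has measure at most $Cs$. Let $W$ be the union of these sets over all selected cubes of all the grids. This gives the first bound in (11).

Let $x\notin W$. We claim that, for some grid, all locations in $B=B(x,R(x))$ belong to one part. This is clear if $R(x)=0$. Otherwise take a grid with a cube $V'\supset B$ of side at most $12R(x)$. If a selected cube $V$ of this grid met $B$ without containing it, nestedness would give $V\subset V'$, and hence $x\in W$. So each selected cube of this grid contains $B$ or misses it. A location is assigned to the first selected cube containing it, and the claim follows.

At a given location, only the $k$ indices with the smallest marks can ever be neighbors. Thus $N(x)\cap J=N(x)\cap J'$, where $J'$ belongs to a fixed family of at most $2^d(1+|J|/u)$ sets, each of size at most $2^duk$. Apply Fact 4 to each $J'$. ∎

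### (II) The set on which the error exceeds a fixed level.

Assume 1° and (1). For $0<\eta<1$, call $x$ *bad* if $|\xi_{nk}(x)-\xi(x)|>\eta$, and let $D_n$ be the $Q$-measure of the set of bad points. We show that

$$P(D_n\ge\eta)=O(e^{-ck})\quad\text{for some }c>0,\text{ and for every }c>0\text{ if }Q\text{ has no atoms.} \tag{12}$$

By the Lebesgue–Besicovitch differentiation theorem (see [19]), for $Q$-almost every $x$ and all rational $y$,

$$P(Y>y\mid X\in B(x,\rho))\to P(Y>y\mid x)\qquad(\rho\downarrow0),$$

and likewise for $Y<y$. By 1°, $P(Y>y|x)<\frac12$ for $y>\xi(x)$, and $P(Y<y|x)<\frac12$ for $y<\xi(x)$. Hence there are an integer $j$ and a compact subset $K$ of the support of $Q$, with $Q(K)>1-\eta/2$, such that for both signs

$$P\{\pm(Y-\xi(x))>\eta,\ X\in B(x,\rho)\}\le(\tfrac12-\tfrac1j)\,Q(B(x,\rho)),\qquad x\in K,\ 0<\rho\le1/j. \tag{13}$$

By monotone limits, (13) also holds for open balls and for $\rho=0$.

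Fix $\rho\in(0,1/j]$ and an integer $L\ge1$. Let $x_1,\dots,x_L\in K$ have mutual distances greater than $2\rho$. Compactness gives $\inf_{x\in K}Q(B(x,\rho))>0$. So, outside an event of probability at most $Le^{-c'n}$, each ball $B(x_l,\rho)$ holds more than $k$ observations. Here $c'>0$ does not depend on the $x_l$.

Condition on which indices fall in which ball, and on the distance $\rho_l$ and mark $u_l$ of the $(k+1)$-th neighbor of each $x_l$. The $L$ groups of $k$ neighbors are then independent. The $l$-th group, in random order, is an iid. sample from the law of $(X,Y)$ reweighted in proportion to

$$(1-u_l)1\{\|X-x_l\|<\rho_l\}+u_l1\{\|X-x_l\|\le\rho_l\}.$$

By (13) and (6),

$$P(x_1,\dots,x_L\text{ are all bad})\le(2e^{-2k/j^2})^L+Le^{-c'n}. \tag{14}$$

If $D_n\ge\eta$, the bad points of $K$ have measure at least $\eta/2$. Fubini's theorem and Markov's inequality, with $L=1$, give the first assertion of (12).

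If $Q$ has no atoms, take any $L$, and choose $\rho$ so small that $\sup_xQ(B(x,2\rho))\le\eta/(4L)$. On $\{D_n\ge\eta\}$, the $L$-tuples of bad points of $K$ with mutual distances greater than $2\rho$ have $Q^L$-measure at least $(\eta/4)^L$. So $P(D_n\ge\eta)$ is at most $(4/\eta)^L$ times the right side of (14). Since $j$ does not depend on $L$, the second assertion follows.

### (III) Proof of (a) and (b).

Fix $0<\gamma<\delta/2$, and put $I_\gamma=\Lambda(\frac12-2\gamma,\frac12-\delta)$. Then $I_\gamma\uparrow I$ as $\gamma\downarrow0$. In the notation of Fact 3, define

$$\Delta=\{x:|\xi_{nk}(x)|>M_g(x)\},\qquad \Gamma_n=\int_\Delta|\xi_{nk}|\,dQ .$$

For any $T>0$ we have

$$H_n\le\eta+2TD_n+\int(|\xi|-T)_+\,dQ+\int(|\xi_{nk}|-T)_+\,dQ, \tag{15}$$

and the last integral is at most $\int(M_g-T)_+\,dQ+\Gamma_n$.

Condition 2° implies $|\xi|\le g$ a.e. Choose $T$ so that $\int(g-T)_+\,dQ<\varepsilon/5$ and so that (10) holds for $h=g$, with $\varepsilon/5$ in place of $\varepsilon$ and $c=I$. Choose $\eta\in(0,1)$ with $(1+2T)\eta\le\varepsilon/5$. Then

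$$P(H_n\ge\varepsilon)\le P(D_n\ge\eta)+e^{-Ik}+P(\Gamma_n\ge\varepsilon/5). \tag{16}$$

We shall prove that, for any $Q$ and every $\varepsilon'>0$,

$$P(\Gamma_n\ge\varepsilon')\le n^\kappa\exp\{-I_\gamma k+o(k)\}. \tag{17}$$

Part (a) follows from (12), (16) and (17) on letting $\gamma\downarrow0$. Part (b) follows on fixing $\gamma$ so that $\liminf k/\log n>\kappa/I_\gamma$.

Call a set of at most $k$ indices *spoiled* if at least $(\frac12-2\gamma)k$ of its members satisfy $Y_i>g(X_i)$, or at least that many satisfy $Y_i<-g(X_i)$. By (6), a set determined by the design is spoiled with conditional probability at most

$$\pi_k=2e^{-I_\gamma k}.$$

If $x\in\Delta$, then $N(x)$ is spoiled. For instance, suppose $\xi_{nk}(x)>M_g(x)$. At least $k/2$ neighbors have $Y_i\ge\xi_{nk}(x)$, and fewer than $\gamma k$ have $g(X_i)>M_g(x)$. Fact 4 therefore gives

$$P(\Gamma_n>0)\le Cn^mk^{d+1}\pi_k. \tag{18}$$

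It suffices to prove (17) along subsequences on which $k/\log n\to\lambda\in[0,\infty]$. If $\lambda=0$, it is trivial, because $\kappa>0$. If $\lambda=\infty$ or $\alpha=0$, it follows from (18). So assume $0<\lambda<\infty$ and $\alpha>0$. Fixed powers of $k$ and of $\log n$ are now $e^{o(k)}$.

*A second envelope.* For $\theta\in(0,1)$, define $b(x)$ by $b(x)^\alpha=1+\theta^{-1}E(|Y|^\alpha|x)$. Then $Eb(X)^\alpha<\infty$ and $P(|Y|>b(x)|x)\le\theta$. Let $\Omega_1$ be the event that every $N(x)$ contains fewer than $\gamma k$ indices with $|Y_i|>b(X_i)$. By Fact 4,

$$P(\Omega_1^c)\le Cn^mk^{d+1}2^k\theta^{\gamma k}.$$

Fix $\theta$ so small that this is at most $e^{-Ik}$ for large $n$.

Put $J_t=\{i:b(X_i)>t\}$. On $\Omega_1$ we have

$$|\xi_{nk}(x)|\le M_b(x)\quad\text{for all }x, \tag{19}$$

$$x\in\Delta,\ \ |\xi_{nk}(x)|>t\quad\Longrightarrow\quad N(x)\cap J_t\text{ is spoiled}. \tag{20}$$

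To see this, suppose by symmetry that $\xi_{nk}(x)\ge0$. Among the neighbors with $Y_i\ge\xi_{nk}(x)$, more than $(\frac12-\gamma)k\ge\gamma k$ have $b(X_i)\ge\xi_{nk}(x)$. This gives (19). Discarding also those with $g(X_i)>M_g(x)$ gives (20).

Let $\mathcal T$ be the set of numbers $2^jn$, $j\ge0$, not exceeding $n^{1/\alpha}$. Let $\Omega_2$ be the event, determined by the design, that the hypothesis of Fact 5 holds with $s=k^2/n$ and that

$$|J_t|<\gamma k\,nt^{-\alpha}\qquad\text{for all }t\in\mathcal T\cup\{n^{1/\alpha}\}.$$

By (7), each of these $O(\log n)$ inequalities fails with probability at most $(e\,Eb(X)^\alpha/\gamma k)^{\gamma k}$. Together with (8), this gives $P(\Omega_2^c)\le e^{-Ik}$ for large $n$. On $\Omega_2$ we have $M_b\le n^{1/\alpha}$ everywhere.

Write $\Gamma_n=\int_0^\infty Q\{x\in\Delta:|\xi_{nk}(x)|>t\}\,dt$, and split the integral at the points of $\mathcal T$. By (19), (20) and the inequality $\min(y,n)\le n^{1-\alpha}y^\alpha$, on $\Omega_1\cap\Omega_2$ we have

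$$\Gamma_n\le\Gamma_n'+\sum_{t\in\mathcal T}t\,q_t, \tag{21}$$

where

$$\Gamma_n'=n^{1-\alpha}\int M_b(x)^\alpha\,1\{N(x)\text{ is spoiled}\}\,Q(dx),\qquad q_t=Q\{x:N(x)\cap J_t\text{ is spoiled}\}.$$

*Levels below $n$.* The function $M_b^\alpha=M_{b^\alpha}$ depends only on the design. Hence (9) gives

$$E\Gamma_n'\le C\gamma^{-1}Eb(X)^\alpha\,n^{1-\alpha}\pi_k .$$

Since $\kappa\ge1-\alpha$, we obtain $P(\Gamma_n'\ge\varepsilon'/2)=O(n^\kappa\pi_k)$.

*Levels above $n$.* Fix a design in $\Omega_2$ and $t\in\mathcal T$. Put

$$\sigma=nt^{-\alpha}\ge1,\qquad v=(t/n)^{1/m}\ge1,\qquad \varepsilon_n=\varepsilon'/(2|\mathcal T|).$$

Since $|J_t|\le k\sigma$, Fact 4 gives

$$P(q_t>0\mid\mathcal X)\le e^{o(k)}\pi_k\,\sigma^m.$$

If $v<\sigma$, apply Fact 5 with $J=J_t$ and $u=2v$. Use a union bound for $x\notin W$, and Markov's inequality for the contribution of $W$ to $q_t$. Because $t=nv^m$, this gives

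$$P(tq_t\ge\varepsilon_n\mid\mathcal X)\le\pi_k\Big\{C\Big(1+\frac{k\sigma}{v}\Big)v^mk^{m+d+1}+\frac{t}{\varepsilon_n}\cdot\frac{Ck^3\sigma}{nv}\Big\}\le e^{o(k)}\pi_k\,\sigma v^{m-1}.$$

In both cases the bound is $e^{o(k)}\pi_k\,\sigma w^{m-1}$, where $w=\min(\sigma,v)$. The term $o(k)$ is uniform in $t$ and in the design.

Now $\sigma v^{m\alpha}=n^{1-\alpha}$. Therefore $1\le w\le n^{(1-\alpha)/(1+m\alpha)}$, and

$$\sigma w^{m-1}\le n^{1-\alpha}w^{m-1-m\alpha}\le\max\{n^{1-\alpha},\ n^{m(1-\alpha)/(1+m\alpha)}\}=n^\kappa .$$

Summing over the $O(\log n)$ elements of $\mathcal T$ and using (21), we obtain (17). This proves (a) and (b).

### (IV) Proof of (c).

*A configuration of balls.* For an integer $L\ge1$, take the $mL$ points $\mu(s)=(s,s^2,\dots,s^d)$, $s=1,\dots,mL$, and divide them into $m$ groups of $L$. Choose one point $\mu(s_l)$ from each group. We show that there is a point to which these $m$ points are strictly nearer than all the others.

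The function $\varphi(s)=\|\mu(s)\|^2$ has $\varphi^{(d+1)}>0$ on $(0,\infty)$. Let $a_0+\langle a,\mu(s)\rangle$ be its Hermite interpolant of degree at most $d$, with double nodes $s_1,\dots,s_m$ and, if $d$ is even, the simple node 0. The remainder formula gives, for $s>0$ and some $\zeta>0$,

$$\|\mu(s)-\tfrac a2\|^2-\tfrac14\|a\|^2-a_0=\frac{\varphi^{(d+1)}(\zeta)}{(d+1)!}\,s^{d+1-2m}\prod_{l=1}^m(s-s_l)^2 .$$

The right side vanishes at the $s_l$ and is positive at all other $s>0$. So $a/2$ is the required point.

The property just obtained is stable under small perturbations. We can therefore find disjoint balls, namely $mL$ *sites* in $m$ groups and $L^m$ *query balls*, as follows. Each choice of one site per group has its own query ball. Seen from any point of that query ball, every point of the chosen sites is strictly nearer than every point of the other sites. After a similarity, the whole configuration lies in a unit ball. We call it a *cluster* of order $L$.

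*The distribution.* Let $r_j=e^{-\sqrt j}$ and $w_j=j^{-4}r_j^{-(1-\alpha)}$ for $j\ge j_0$, where $j_0\ge2$ is so large that $w_j\ge1$. Put

$$(\nu_j,L_j)=\begin{cases}(\lfloor w_j\rfloor,\ 1), & m\le1+m\alpha,\\ (1,\ \lfloor w_j^{1/(1+m\alpha)}\rfloor), & m>1+m\alpha,\end{cases}\qquad t_j=j^2L_j^m/r_j .$$

Then

$$\nu_jL_j^{1+m\alpha}\le w_j,\qquad \nu_jL_j^m=r_j^{-\kappa+o(1)}. \tag{22}$$

Generation $j$ consists of $\nu_j$ clusters of order $L_j$. Place the clusters, generation after generation, in the unit balls centered at $(10i,0,\dots,0)$, $i=1,2,\dots$.

In generation $j$, give each site the mass $r_j/m$ and each query ball the mass $r_j/(jL_j^m)$. The generation has total mass at most $2\nu_jL_jr_j\le2j^{-4}$, and these masses sum to less than 1. Put the remaining mass on $B(0,1)$. Spread each mass by a continuous density vanishing outside its ball. This defines $Q$, which has a continuous density.

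Let $t(x)\ge2$ be continuous and equal to $t_j$ on the unit balls of generation $j$. Put $p=\frac12-\delta$ and $p(x)=p\|x\|/(1+\|x\|)$. Define

$$Y=V+\chi\,t(X),$$

where, given $X=x$, the variable $V$ is uniform on $(0,1)$ and $\chi$ is an independent indicator with mean $p(x)$.

The law $F(\cdot|x)$ is weakly continuous in $x$. Its quantiles of orders $\frac12$ and $\frac12\pm\delta$ are unique and lie in $(0,1)$. So 1°, 2° with $g\equiv1$, and the four conditions of [2] all hold. Condition 3° holds because, by (22),

$$\sum_j\nu_jL_jr_jt_j^\alpha\le\sum_jj^{2\alpha-4}<\infty .$$

*The lower bound.* Given a sequence (1), choose $j=j(n)$ with $r_{j+1}<k/n\le r_j$. Then $j\to\infty$ and $nr_j/k\to1$. Only generation $j$ is considered from now on. Fix $0<\eta<\frac18$, and let $q=\lfloor(1-\eta)k/m\rfloor$.

Call a site *regular* if it holds between $q$ and $(1+\eta)k/m$ observations. Call a cluster *regular* if at least half of the sites in each group are regular and its query balls together hold at most $\eta k$ observations.

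By Chebyshev's inequality, a given site is regular with probability tending to 1. The query balls of a given cluster hold $nr_j/j=o(k)$ observations on average. By Markov's inequality, a given cluster is regular with probability tending to 1. By Markov's inequality again, with probability tending to 1 at least half of the $\nu_j$ clusters are regular. Condition on a design for which this is so.

Call a regular site *loaded* if at least $(\frac12+3\eta)k/m$ of its first $q$ observations have $\chi_i=1$. These events are conditionally independent. Each has probability at least

$$\tau_n=P\{\mathrm{Bin}(q,p_j)\ge(\tfrac12+3\eta)k/m\},$$

where $p_j$ is the infimum of $p(x)$ over generation $j$. Since $p_j\to p$, Fact 1 gives

$$\tau_n^m=\exp\{-I^{(\eta)}k+o(k)\},\qquad I^{(\eta)}=(1-\eta)\,\Lambda\Big(\frac{1/2+3\eta}{1-\eta},\,p\Big). \tag{23}$$

Note that $I^{(\eta)}\to I$ as $\eta\downarrow0$.

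Suppose that some regular cluster has a loaded site in each group. Choose one such site per group, and let $x$ lie in the corresponding query ball. The chosen sites and the query balls of the cluster hold at most $(1+2\eta)k$ observations in all. Every other observation is farther from $x$ than all those in the chosen sites. Hence at most $2\eta k$ observations of the chosen sites are missing from $N(x)$.

It follows that at least $(\frac12+\eta)k$ neighbors of $x$ have $Y_i\ge t_j$, and so $\xi_{nk}(x)\ge t_j$. Integrating over the query ball gives

$$H_n\ge(t_j-1)\,\frac{r_j}{jL_j^m}\ge\frac j2 .$$

The conditional probability that such a cluster exists is at least $(1-e^{-L_j\tau_n/2})^m$ if $\nu_j=1$, and at least $1-e^{-\nu_j\tau_n^m/2}$ if $L_j=1$. Put $z_n=\nu_jL_j^m\tau_n^m$. In both cases

$$P(H_n\ge j/2)\ge C^{-1}\min(1,z_n),\qquad\text{and}\qquad P(H_n\ge j/2)\to1\ \text{ if }z_n\to\infty. \tag{24}$$

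By (22) and (23),

$$\log z_n=(\kappa+o(1))\log n-(I^{(\eta)}+o(1))k. \tag{25}$$

For large $n$ with $\kappa\log n\ge2I^{(\eta)}k$, we have $z_n\ge1$. For the other $n$, the error terms in (25) are $o(k)$. Since $j\to\infty$, (24) gives, for every $\varepsilon>0$,

$$\log P(H_n\ge\varepsilon)\ge-(I^{(\eta)}k-\kappa\log n)_+-o(k).$$

Letting $\eta\downarrow0$ gives the lower bound in (5). The upper bound follows from (a) and the trivial bound 1.

Finally, suppose $\limsup k/\log n<\kappa/I$. For small $\eta$, (25) gives $z_n\to\infty$. By (24), $H_n\to\infty$ in probability. Theorem 1 is proved. ∎

## § 3. Some Remarks

**1.** The constant $\kappa$ tends to 0 as $\alpha\uparrow1$. At $\alpha=1$ no logarithmic condition on $k_n$ is needed.

**Theorem 2.** *Assume 1°, (1) and $E|Y|<\infty$. Then (2) holds for every $\varepsilon>0$. If $Q$ has no atoms, it holds with every $c>0$.*

*Proof.* Take $h(x,y)=|y|$ and $\gamma=\frac12$ in Fact 3. Then $|\xi_{nk}|\le M_h$. Also $|\xi(x)|\le2E(|Y|\,|\,x)$, so $\xi$ is $Q$-integrable. The assertion follows from (15), (10) and (12). ∎

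**2.** Atoms must be excluded in Theorem 1(a). If $X$ is constant and $Y$ is standard normal, the estimate is the median of $k$ fixed observations. The best constant in (2) then tends to 0 with $\varepsilon$. Nor can the integrability of $g$ be replaced by a weaker condition on the law of $g(X)$, because for $Y=g(X)$ the error $H_n$ is finite only if $Eg(X)<\infty$.

On the other hand, 2° often holds for all $\delta<\frac12$. Suppose that $Y=\xi(X)+\sigma(X)V$, with $\xi$ and $\sigma$ integrable, and with $V$ independent of $X$ and having the unique median 0. If $Q$ has no atoms, (1) holds and $\liminf k_n/\log n>0$, then (3) gives (2) for every $c>0$, however heavy the tails of $V$ are.

**3.** Under the assumptions of (a), the series $\sum_nP(H_n\ge\varepsilon)$ converges if $\liminf k_n/\log n>(\kappa+1)/I$, and then $H_n\to0$ a.s. For the distribution in (c), the series diverges if $\limsup k_n/\log n<(\kappa+1)/I$. So the critical constant is $\kappa/I$ for convergence in probability and $(\kappa+1)/I$ for complete convergence. We do not determine the critical constant for almost sure convergence, nor decide consistency when $k_n/\log n\to\kappa/I$.

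**4.** Let $q\ge1$ and $\psi(y)=|y|^q\,\mathrm{sgn}\,y$. This map carries medians to medians, and $|y-y'|^q\le2^{q-1}|\psi(y)-\psi(y')|$. Applying Theorem 1 to $\psi(Y)$ shows that (a) and (b) hold for $\int|\xi_{nk}-\xi|^q\,dQ$, provided that 2° and 3° are strengthened to $Eg(X)^q<\infty$ and $E|Y|^{q\alpha}<\infty$.

**5.** It is asked in [2] whether the rate $O(e^{-cn})$ can occur with $Y$ unbounded. It can, for every sequence (1).

*Example.* Let $d=1$ and $Y=X+V$, where $X$ is standard normal and $V$ is independent of $X$ and uniform on $(-1,1)$. The four conditions of [2] hold, and $\xi(x)=x$. With $R(x)$ the distance to the $k$-th neighbor, we have

$$|\xi_{nk}(x)-x|\le R(x)+|v_n(x)|,$$

where $v_n(x)$ is a sample median of the $V_i$, $i\in N(x)$.

Fix $\eta\in(0,1)$ and $T>0$, and divide $[-T,T]$ into finitely many intervals of length at most $\eta$. Outside an event of probability $O(e^{-cn})$, each interval holds at least $k$ observations. Then $R(x)\le\eta+(|x|-T)_+$ for all $x$.

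If $|v_n(x)|>\eta$, the kNN average of $1\{V_i>\eta\}$ or of $1\{V_i<-\eta\}$ exceeds its mean by at least $\eta/2$. By Theorem 1 of [5], under (1) the $L_1(Q)$ error of a kNN average of bounded responses exceeds any fixed positive level with probability $O(e^{-cn})$. Distance ties have probability zero here, so the tie rule is immaterial. Thus, outside an event of probability $O(e^{-cn})$, we have $Q\{|v_n|>\eta\}\le\eta$, and hence

$$H_n\le3\eta+E(|X|-T)_+ .$$

Taking $\eta$ small and $T$ large gives $P(H_n\ge\varepsilon)=O(e^{-cn})$.

## References

[1] Zheng Zhongguo, Asymptotic properties of NN estimates of conditional median (in Chinese), as cited in [2].

[2] Chen Xiru and Zhao Lincheng, The optimal rate of convergence of error for kNN median regression estimates, *Chin. Ann. of Math.*, 7B (2), 1986.

[3] Beck, J., *Problems of Control and Information Theory*, 8, 1979, 303–311.

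[4] Zhao, L. C., Exponential bounds of mean error for the nearest neighbor estimates of regression functions, *J. Multivariate Anal.*, 21, 1987, 168–178.

[5] Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, *Ann. Statist.*, 22, 1994, 1371–1385.

[6] Stone, C. J., Consistent nonparametric regression, *Ann. Statist.*, 5, 1977, 595–620.

[7] Dombry, C., Modeste, T. and Pic, R., Stone's theorem for distributional regression in Wasserstein distance, arXiv:2302.00975.

[8] Jiang, H., Non-asymptotic uniform rates of consistency for k-NN regression, arXiv:1707.06261.

[9] Portier, F., Nearest neighbor empirical processes, arXiv:2110.15083.

[10] Ben-Hamou, A. and Guyader, A., On deviation probabilities in non-parametric regression with heavy-tailed noise, arXiv:2301.10498.

[11] Devroye, L. and Györfi, L., *Nonparametric Density Estimation: The $L_1$ View*, Wiley, 1985.

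[12] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R., On k-nearest-neighbor regression in metric spaces, arXiv:2610.41896.

[13] Clarkson, K. L. and Shor, P. W., Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.*, 4, 1989, 387–421.

[14] Seidel, R., Exact upper bounds for the number of faces in d-dimensional Voronoi diagrams, *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.*, 4, 1991, 517–529.

[15] Chan, T. M., Approximate nearest neighbor queries revisited, *Discrete Comput. Geom.*, 20, 1998, 359–373.

[16] Miller, G. L., Teng, S.-H., Thurston, W. and Vavasis, S. A., Separators for sphere-packings and nearest neighbor graphs, *J. ACM*, 44, 1997, 1–29.

[17] Hoeffding, W., Probability inequalities for sums of bounded random variables, *JASA*, 58, 1963, 13–30.

[18] Anthony, M. and Shawe-Taylor, J., A result of Vapnik with applications, *Discrete Appl. Math.*, 47, 1993, 207–217.

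[19] Biau, G. and Devroye, L., *Lectures on the Nearest Neighbor Method*, Springer, 2015.
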